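\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat p}
\newcommand{\hl}{\widehat\ell}

\begin{document}

\title{\textbf{A General Maximum Principle with a Conservation Law for Mean-field Stochastic Differential Equations with Jump Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
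\maketitle

\noindent\textbf{Abstract.} \emph{We consider the optimal control of a mean-field jump diffusion with deterministic coefficients, a possibly nonconvex control domain and a $\sigma$-finite L\'evy measure. The control acts on the drift, the diffusion and the jumps. For coefficients with bounded continuous derivatives, two in the state and one in the mean, we show that an optimal control minimizes a Hamiltonian whose jump part uses the lower envelope, over all scenarios, of the cost field of that control. This corrects the maximum principle of Hafayed and Abbas, and it sharpens the nonlocal condition of Ma, Meng and Tang where both results apply. If the coefficients are also continuously differentiable in time, the minimum value is a martingale plus an explicit drift, and its expectation is constant for autonomous problems. Unlike its deterministic counterpart, this conservation law does not follow from the minimum condition. A converse is proved for systems of finite variation whose marginal laws dominate Lebesgue measure, when the mean enters only through additive convex costs.}

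\smallskip
\noindent\textbf{Keywords:} \textit{Mean-field SDEs. Controlled jumps. Maximum principle. Constancy of the Hamiltonian. Random time change.}

\section{Introduction}

This paper concerns necessary conditions of optimality for the controlled McKean--Vlasov equation in $\R^n$
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^u(t)={}&f(t,x^u(t),\E x^u(t),u(t))\,dt+\sigma(t,x^u(t),\E x^u(t),u(t))\,dW(t)\\
&+\int_\Theta g(t,x^u(t-),\E x^u(t),u(t),\theta)\,N(d\theta,dt),\\
x^u(s)={}&\zeta\in\R^n .
\end{aligned}\right.
\end{equation}
Here $W$ is a Brownian motion and $N$ is a compensated Poisson measure with intensity $\mu(d\theta)dt$. Such an equation describes one member of a large population that interacts through its average state. The cost is
\begin{equation}\label{cost}
J(u)=\E\Big[h(x^u(T),\E x^u(T))+\int_s^T\ell(t,x^u(t),\E x^u(t),u(t))\,dt\Big].
\end{equation}
The set $\mathcal U$ of admissible controls consists of the predictable processes with values in a nonempty separable metric space $\A$. We call $u^*\in\mathcal U$ optimal if
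\begin{equation}
J(u^*)\le J(u)\qquad\text{for all }u\in\mathcal U .
\end{equation}

For ordinary differential equations, Pontryagin's principle \cite{Pont} has three parts. They are an adjoint equation, an extremum condition for the Hamiltonian, and a law for the extreme value, which is constant in time for autonomous problems. Peng \cite{Peng} extended the first two parts to controlled diffusions with nonconvex control domain. Mean-field versions are due to Buckdahn, Djehiche and Li \cite{BDL} and to Buckdahn, Li and Ma \cite{BLM}. See also Hao and Meng \cite{HM} for forward-backward systems with jumps, and Spille and Stannat \cite{SS} for common noise.

For controlled jumps, Tang and Li \cite{TL} stated a condition with a term quadratic in the change of the jump size. Hafayed and Abbas \cite[Theorem 3.1]{HA} stated its analogue for \eqref{state}--\eqref{cost}, in dimension one, with $\mu$ finite and $g$ independent of the mean. The higher moment estimates behind these statements fail for Poisson integrals. Song, Tang and Wu \cite{STW} avoided the difficulty by working with progressive controls. For predictable controls, Ma, Meng and Tang \cite{MMT} recently showed that the quadratic condition is false; Example \ref{exA} records this under the hypotheses of \cite{HA}. They replaced the quadratic term by an exact increment of the random field $\Phi_t(x)$, the conditional cost of continuing with $u^*$ from the point $x$. This field goes back to Peng \cite{Peng2}. Their theorem is the closest to ours. It allows random coefficients. It has no mean-field term, and it requires a finite $\mu$, invertible jump maps and more than $n/2+6$ bounded derivatives.

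The principles just mentioned do not include the third part of Pontryagin's theorem. Special cases of it are known. For an autonomous problem without mean-field terms and with a smooth value function $V$, differentiating the Bellman equation shows that $V_t$ is a martingale along optimal paths. Energy martingales occur in the stochastic calculus of variations \cite{TZ} and in martingale transport \cite{BB}, and smooth solutions of autonomous potential mean-field games have a conserved energy. We know of no such law for degenerate jump diffusions with merely measurable optimal controls in a nonconvex set.

Our aim is to prove all three parts for \eqref{state}--\eqref{cost}, with deterministic coefficients and any $\sigma$-finite $\mu$. There are two main points.
\begin{enumerate}
\item In the jump term, the field $\Phi_t(x)$ can be lowered to the deterministic function $\operatorname{ess\,inf}_\omega\Phi_t(x)$. This gives a strictly stronger minimum condition. It holds under (H1)--(H2) below, which ask for two bounded derivatives in the state and one in the mean.
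\item Under the time regularity (H3), the minimum of the Hamiltonian is a martingale plus an explicit drift. The mean-field part of this drift has expectation zero. This law rules out controls that satisfy the stronger minimum condition.
\end{enumerate}
Theorem \ref{conv} is a converse for systems of finite variation. It needs a support condition on the state, and convexity in the mean, but no convexity in the state or the control.

Several ideas in the proof are borrowed. Freezing the mean with a multiplier is the familiar link between mean-field control and potential games \cite{LL}. The use of adjoint processes as upper derivatives of a value function is taken from Yong and Zhou \cite[Chapter 5]{YZ}; see \cite{WS} for jumps. In the Brownian case, the sign of the trace of the matrix $M$ below is also found in \cite{YZ}. The summation along polygons in Lemma \ref{blow} is Rockafellar's cyclic monotonicity argument \cite{Rock}. Variation of the clock is classical in deterministic control. Time changes of the noise were used for the regularity of value functions in \cite{BCQ} and, with finite $\mu$, in \cite{Jing}.

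Section 2 contains the assumptions and the adjoint equations. Section 3 states and proves the main theorem. Section 4 gives the converse and three examples. Standard tools are collected in the Appendix.

\section{Assumptions and formulation of the control problem}

Let $(\Omega,\F,\PP)$ carry a $d$-dimensional Brownian motion $W$, $d\ge1$, and an independent Poisson random measure $\pi$ on $\Theta\times(s,T]$. The space $\Theta$ is standard Borel, the intensity is $\mu(d\theta)dt$ with $\mu$ $\sigma$-finite, and $N=\pi-\mu\,dt$. The filtration $(\F_t)_{s\le t\le T}$ is the augmented natural one.

\medskip\noindent\textbf{Basic notations.} Fix $u^*\in\mathcal U$, with state $x^*$, and put $m(t)=\E x^*(t)$.
\begin{enumerate}
\item The mean variable of the coefficients is denoted by $y$. A dot is the Euclidean product of vectors or matrices. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\E_t=\E[\,\cdot\mid\F_t]$.
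\item We write $f(t;v)=f(t,x^*(t-),m(t),v)$, $f(t)=f(t;u^*(t))$ and $\delta f=f(t;v)-f(t)$. The same convention applies to the other coefficients and to derivatives. The function $h$ and its derivatives are evaluated at $(x^*(T),m(T))$ unless stated otherwise.
\item For processes, ``a.e.'' refers to $dt\otimes\PP$. Left limits are omitted where they make no difference.
\item The sets $\Theta_j$ increase to $\Theta$, and $\mu(\Theta_j)<\infty$. The constant $C$ may change from line to line.
\end{enumerate}

\noindent\textbf{Basic assumptions.} All coefficients are deterministic Borel functions.
\begin{description}
\item[(H1)] The functions $f,\sigma,\ell,h$ are continuous in $(x,y,u)$, of class $C^1$ in $(x,y)$ and of class $C^2$ in $x$. Their derivatives $\partial_x,\partial_y,\partial_{xx}$, and their values at $x=y=0$, are bounded.
\item[(H2)] For each $\theta$, the function $g(\cdot,\theta)$ has the same properties with bound $\rho(\theta)$, where $\rho$ is bounded and belongs to $L^2(\mu)$.
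\end{description}
The next assumption is used only for the conservation law.
\begin{description}
\item[(H3)] The functions $f,\sigma,\ell,g$ are of class $C^1$ in $(t,x,y)$, with $|f_t|+|\sigma_t|+|\ell_t|\le C(1+|x|+|y|)$ and $|g_t|\le C\rho(\theta)(1+|x|+|y|)$.
\end{description}
The hypotheses of \cite{HA}, with $g$ continuous in the control, imply (H1)--(H2). Our bounds are uniform in the control variable. Hence, when $\A\subset\R$, a control that is optimal among square-integrable controls is optimal in $\mathcal U$, by truncation and Lemma A1.

\medskip\noindent\textbf{Usual Hamiltonian.} With $(p,q,\gamma)$ as in \eqref{adj1}, set
\[
H(t,x,y,v)=\ell(t,x,y,v)+p(t)\cdot f(t,x,y,v)+q(t)\cdot\sigma(t,x,y,v)+\int_\Theta\gamma(t,\theta)\cdot g(t,x,y,v,\theta)\,\mu(d\theta).
\]
Our signs are opposite to those of \cite{HA}, so the maximum condition becomes a minimum condition.

\medskip\noindent\textbf{Adjoint equations.} Each of the following has a unique square-integrable solution, by Lemma A2.
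\begin{enumerate}
\item \emph{First-order equation, of mean-field type:}
\begin{equation}\label{adj1}
-dp=\{H_x(t)+\E H_y(t)\}dt-q\,dW-\int_\Theta\gamma\,N(d\theta,dt),\qquad p(T)=h_x+\E h_y .
\end{equation}
Put
\[
\lambda(t)=\E H_y(t),\qquad\Lambda(t)=\E h_y+\int_t^T\lambda(r)\,dr,\qquad\hp=p-\Lambda,\qquad\hl=\ell+\Lambda\cdot f .
\]
Then $\lambda\in L^2(s,T)$, $\ell+p\cdot f=\hl+\hp\cdot f$, and
\begin{equation}\label{adjhat}
-d\hp=H_x(t)\,dt-q\,dW-\int_\Theta\gamma\,N(d\theta,dt),\qquad\hp(T)=h_x .
\end{equation}
\item \emph{Second-order equation, as in \cite{TL,HA}.} With $\sigma^i$ the columns of $\sigma$,
\begin{equation}\label{adj2}
\begin{aligned}
-dP={}&\Big\{H_{xx}+f_x^\top P+Pf_x+\sum_i\big(\sigma_x^{i\top}P\sigma_x^i+\sigma_x^{i\top}Q^i+Q^i\sigma_x^i\big)\\
&\quad+\int_\Theta\big(g_x^\top(P+\Gamma)g_x+g_x^\top\Gamma+\Gamma g_x\big)d\mu\Big\}dt\\
&-\sum_iQ^i\,dW^i-\int_\Theta\Gamma\,N(d\theta,dt),\qquad P(T)=h_{xx}.
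\end{aligned}
\end{equation}
\item \emph{Scalar equation of order zero:}
\begin{equation}\label{adj0}
-dY=\hl(t)\,dt-K\,dW-\int_\Theta U\,N(d\theta,dt),\qquad Y(T)=h .
\end{equation}
\end{enumerate}

\noindent\textbf{The cost field and its envelope.} Let $X=X^{t,x,u}$ solve the equation in \eqref{state} on $[t,T]$, starting at $x$, with the mean replaced by the fixed function $m$. We call this the \emph{frozen system}, and define
\begin{gather*}
\cC(t,x,u)=h(X(T),m(T))+\int_t^T\hl(r,X(r),m(r),u(r))\,dr,\\
\Phi_t(x)=\E_t\,\cC(t,x,u^*),\qquad\varphi(t,x)=\operatorname*{ess\,inf}_{\omega\in\Omega}\Phi_t(x)(\omega).
\end{gather*}
Thus $\varphi$ is deterministic, and no control other than $u^*$ enters its definition. By Lemma A1 it is finite and uniformly Lipschitz in $x$. Since $t\mapsto\Phi_t(x)$ is continuous in probability, $\varphi$ is upper semicontinuous in $t$, and hence Borel.

\medskip\noindent\textbf{Generalized Hamiltonian and energy.} Let $A(t)=P(t)\sigma(t)-q(t)$ and $M(t)=\sigma(t)^\top A(t)$. For $a\in\R^{n\times d}$ put
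\begin{equation}\label{D}
\cD_t(a)=\inf_{B\in\R^{d\times d}}\Big\{\tfrac12P(t)a\cdot a-A(t)B\cdot a+\tfrac12M(t)B\cdot B\Big\}.
\end{equation}
The generalized Hamiltonian is
\begin{equation}\label{Ham}
\begin{aligned}
\cH(t,v)={}&\ell(t;v)+p(t)\cdot f(t;v)+\cD_t(\sigma(t;v))\\
&+\int_\Theta\big\{\varphi(t,x^*(t)+g(t,\theta;v))-\varphi(t,x^*(t))-\hp(t)\cdot g(t,\theta;v)\big\}\mu(d\theta),
\end{aligned}
\end{equation}
and the energy is
\begin{equation}\label{energy}
e(t)=\ell(t)+p(t)\cdot f(t)+\tfrac12q(t)\cdot\sigma(t)+\int_\Theta\big\{U(t,\theta)-\hp(t)\cdot g(t,\theta)\big\}\mu(d\theta).
\end{equation}

\begin{remark}\label{welldef}
Whenever $Y(t)=\varphi(t,x^*(t))$, Lemma \ref{field} bounds the integrand in \eqref{Ham} from above by $C|g(t,\theta;v)|^2$. So $\cH(t,v)$ is then well defined in $[-\infty,\infty)$. The energy is not the usual Hamiltonian $H(t)$: the diffusion term carries a factor $\frac12$, and the jump term comes from \eqref{adj0}.
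\end{remark}

\section{Stochastic Maximum Principle and Conservation Law}

\begin{theorem}\label{main}
Assume (H1)--(H2), and let $u^*$ be optimal for \eqref{state}--\eqref{cost}.
\begin{enumerate}
\item[(i)] \emph{(Consistency.)} For every $t$, $Y(t)=\varphi(t,x^*(t))$ almost surely. Almost everywhere, $M(t)$ is symmetric and positive semidefinite, and
\[
U(t,\theta)=\varphi(t,x^*(t)+g(t,\theta))-\varphi(t,x^*(t))\qquad\text{for $\mu$-a.e. }\theta .
\]
The integral in \eqref{energy} converges absolutely a.e., and $e\in L^1(dt\otimes\PP)$.
\item[(ii)] \emph{(Minimum condition.)} Almost everywhere,
\begin{equation}\label{min}
\cH(t,v)\ \ge\ \cH(t,u^*(t))=e(t)\qquad\text{for all }v\in\A .
\end{equation}
\item[(iii)] \emph{(Conservation law.)} If (H3) also holds, there is a martingale $\mathcal M$ on $[s,T)$ such that, almost everywhere,
\begin{equation}\label{law}
e(t)=\mathcal M(t)+\int_s^t\big\{H_t(r)+H_y(r)\cdot\E f(r)-f(r)\cdot\E H_y(r)\big\}\,dr .
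\end{equation}
Here $H_t=\ell_t+p\cdot f_t+q\cdot\sigma_t+\int_\Theta\gamma\cdot g_t\,d\mu$. In particular, if the coefficients do not depend on $t$, then $\E e(t)$ is equal to a constant for almost every $t$.
\end{enumerate}
\end{theorem}

The choice $B=I$ in \eqref{D} gives $\cD_t(\sigma(t;v))\le\frac12q\cdot\sigma+q\cdot\delta\sigma+\frac12P\delta\sigma\cdot\delta\sigma$. So \eqref{min} contains the following corrected form of \cite[Theorem 3.1]{HA}.

\begin{corollary}\label{cor}
Under (H1)--(H2), an optimal control satisfies, a.e.\ and for all $v\in\A$,
\begin{equation}\label{weak}
\delta H+\tfrac12P\delta\sigma\cdot\delta\sigma+\int_\Theta\big\{\varphi(t,x^*+g+\delta g)-\varphi(t,x^*+g)-(\hp+\gamma)\cdot\delta g\big\}\,d\mu\ge0 .
\end{equation}
\end{corollary}

\begin{remark}\label{compare}
In \cite{MMT} there is no mean-field term, so $\Lambda=0$, and $\Phi$ has a c\`adl\`ag version. Their condition (1.4) is \eqref{weak} with $\varphi(t,\cdot)$ replaced by the field $\Phi_t^\theta$ just after a jump with mark $\theta$. It follows from \eqref{weak} whenever both sets of assumptions hold. Indeed, for fixed $x$ we have $\Phi_t(x)\ge\varphi(t,x)$ a.e. By right continuity, this holds almost surely at every Lebesgue point of $\varphi(\cdot,x)$, and hence at all jump times. Thus $\Phi_t^\theta\ge\varphi(t,\cdot)$, and by (i) equality holds at $x^*+g$. Example \ref{exB} shows that the implication cannot be reversed.
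\end{remark}

\begin{remark}
By \eqref{min}, $\cD_t(a)$ is finite for $a=\sigma(t;v)$. Completing the square gives $\cD_t(a)=\frac12S\cdot aa^\top$, where $S=P-AM^+A^\top$ and $M^+$ is the pseudoinverse. So $\cH$ has the form of a running cost plus a L\'evy generator. If $\sigma(t)$ has rank $n$, then $S$ is determined by $S\sigma(t)=q(t)$, and $P$ drops out. On the support of the law of $x^*(t)$, the continuous function $\varphi(t,\cdot)$ is determined by $Y(t)=\varphi(t,x^*(t))$. Hence, for values $v$ whose jumps land in this support, the scalar equation \eqref{adj0} replaces the random field.
\end{remark}

The proof uses seven lemmas, in which (H1)--(H2) are assumed. Optimality of $u^*$ is assumed in all of them except Lemmas \ref{field} and \ref{short}. The first three adapt standard arguments to our setting.

\begin{lemma}\label{field}
(a) The process $\hp$ is bounded, and $\E_\tau\int_\tau^T(|q|^2+\|\gamma\|^2)\,dr\le C$ for all stopping times $\tau$.

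(b) For each $t$, $\Phi_t$ has a $C^1$ version whose gradient is bounded by $C$ and is $C$-Lipschitz. Moreover $\Phi_t(x^*(t))=Y(t)$ and $\nabla\Phi_t(x^*(t))=\hp(t)$.

(c) As $\eta\downarrow0$,
\[
\sup_t\E\sup_{|z|\le\eta}\big|\Phi_t(x^*(t)+z)-Y(t)-\hp(t)\cdot z-\tfrac12P(t)z\cdot z\big|=o(\eta^2).
\]
\end{lemma}

\begin{proof}
Let $x\in L^2(\F_t)$, $z\in\R^n$, $X=X^{t,x,u^*}$ and $\Delta=X^{t,x+z,u^*}-X$. Let $(p^x,q^x,\gamma^x)$ solve \eqref{adjhat} along $X$, with the Hamiltonian $H^x=\hl+p^x\cdot f+q^x\cdot\sigma+\int\gamma^x\cdot g\,d\mu$. The terminal value and the free term of this linear equation are bounded. So Lemma A2 gives the bounds in (a) for $(p^x,q^x,\gamma^x)$, uniformly in $x$. For $x=x^*(t)$ this triple is $(\hp,q,\gamma)$.

It\^o's formula for $p^x\cdot\Delta$ and Taylor's formula give
\begin{equation}\label{taylor}
\begin{aligned}
\Phi_t(x+z)-\Phi_t(x)-p^x(t)\cdot z=\E_t\int_0^1(1-\alpha)\Big\{&\big[h_{xx}(X+\alpha\Delta)\Delta\cdot\Delta\big](T)\\
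&+\int_t^TH^x_{xx}(r,X+\alpha\Delta)\Delta\cdot\Delta\,dr\Big\}d\alpha,
\end{aligned}
\end{equation}
where the arguments $m$ and $u^*$ are suppressed. We have $|H^x_{xx}|\le C(1+|q^x|+\|\gamma^x\|)$ and $\E_t\sup|\Delta|^4\le C|z|^4$. So the right side is at most $C|z|^2$ in modulus. Applying this to rational $x,z$ gives the version in (b). By the Lipschitz estimate in Lemma A1, this version may be evaluated at any $x\in L^2(\F_t)$. Taking $x=x^*(t)$ completes (b).

For $x=x^*(t)$, let $\Delta'$ solve the linearized frozen equation with $\Delta'(t)=z$. Then $\E\sup|\Delta-\Delta'|^4\le C|z|^8$. It\^o's formula and \eqref{adj2} give
\[
P(t)z\cdot z=\E_t\Big[h_{xx}\Delta'(T)\cdot\Delta'(T)+\int_t^TH_{xx}\Delta'\cdot\Delta'\,dr\Big].
\]
In particular $P$ is bounded. Compare this with \eqref{taylor} along arbitrary sequences $t_k$ and $z_k\to0$. By continuity of the second derivatives and dominated convergence, the remainder $R_t(z)$ in (c) satisfies $\sup_t\E|R_t(z)|=o(|z|^2)$. By (b), the functions $z\mapsto\eta^{-2}R_t(\eta z)$ are uniformly Lipschitz on the unit ball. Passing to a finite net gives (c).
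\end{proof}

\begin{lemma}\label{frozen}
For every $u\in\mathcal U$, $\E\,\cC(s,\zeta,u)\ge\E\,\cC(s,\zeta,u^*)$.
\end{lemma}

\begin{proof}
For a continuous deterministic path $m'$, let $X=X^{u,m'}$ solve \eqref{state} with the mean replaced by $m'$. Put
\[
\cL(u,m')=h(X(T),m'(T))+\E h_y\cdot(X-m')(T)+\int_s^T\big\{\ell(t,X,m',u)+\lambda\cdot(X-m')\big\}dt .
\]
Then $J(u)=\E\cL(u,\E x^u)$. Integration by parts shows that $\E\cL(u,m)-\E\,\cC(s,\zeta,u)$ does not depend on $u$. By Lemma A1, $m'\mapsto\cL(u,m')$ is Lipschitz from the supremum norm to $L^2(\Omega)$.

Let $m'=m+\eta$, $X=X^{u^*,m'}$ and $\Delta=X-x^*$. It\^o's formula for $p\cdot\Delta$ gives
\begin{align*}
\E\cL(u^*,m')-\E\cL(u^*,m)={}&\E\big[h(X(T),m'(T))-h-h_x\cdot\Delta(T)-h_y\cdot\eta(T)\big]\\
&+\E\int_s^T\big\{H(t,X,m',u^*)-H(t)-H_x\cdot\Delta-H_y\cdot\eta\big\}dt .
\end{align*}
Since $\E\sup|\Delta|^2\le C|\eta|_\infty^2$, the Cauchy--Schwarz inequality and dominated convergence show that this is $o(|\eta|_\infty)$.

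Suppose first that $u=u^*$ on $[s,\tau]$ for some $\tau>s$. Using $W(\tau)$, partition $\Omega$ into sets $\Omega_1,\dots,\Omega_k\in\F_\tau$ of probability $1/k$. Let $u_i$ equal $u$ on $\Omega_i$ and $u^*$ elsewhere. Pathwise uniqueness gives
\[
X^{u_i,m'}=\mathbf 1_{\Omega_i}X^{u,m'}+\mathbf 1_{\Omega_i^c}X^{u^*,m'} .
\]
Put $m_i=\E x^{u_i}$ and $a_i=\E[\mathbf 1_{\Omega_i}\sup|X^{u,m}-x^*|]$. Then $\sum_ia_i\le C$ and $a_i\le Ck^{-1/2}$. Also
\[
|m_i(t)-m(t)|\le a_i+C\Big(\int_s^t|m_i-m|^2dr\Big)^{1/2},
\]
so $|m_i-m|_\infty\le Ca_i$ by Gronwall's lemma. Therefore
\begin{align*}
0\le J(u_i)-J(u^*)&=\E\big[\mathbf 1_{\Omega_i}(\cL(u,m_i)-\cL(u^*,m_i))\big]+\E\cL(u^*,m_i)-\E\cL(u^*,m)\\
&\le\E\big[\mathbf 1_{\Omega_i}(\cL(u,m)-\cL(u^*,m))\big]+\big(Ck^{-1/2}+o(1)\big)a_i,
\end{align*}
uniformly in $i$. Sum over $i$ and let $k\to\infty$. The general case follows by letting $\tau\downarrow s$.
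\end{proof}

By a \emph{basis} we mean a filtered probability space carrying a Brownian motion and a Poisson measure of intensity $\mu\,dt$, both relative to its filtration. The filtration may be larger than the natural one. The frozen system makes sense on any basis.

\begin{lemma}\label{value}
There is a deterministic function $V$ with $V(T,\cdot)=h(\cdot,m(T))$ and
\begin{equation}\label{Vreg}
|V(t,x)-V(t',x')|\le C|x-x'|+C(1+|x|)|t-t'|^{1/2},
\end{equation}
such that the following holds. On any basis, for any predictable $u$, any $t\le t'$ and any $x\in L^2(\F_t)$, the process $X=X^{t,x,u}$ satisfies
\begin{equation}\label{sub}
V(t,x)\le\E_t\Big[\int_t^{t'}\hl(r,X,m,u)\,dr+V(t',X(t'))\Big].
\end{equation}
Moreover, almost surely, $V(t,x^*(t))=Y(t)$ for all $t$.
\end{lemma}

\begin{proof}
We use step controls, as in \cite{Kry}. Fix a finite partition of $[t,T]$ and a finite subset of $\A$. Consider the controls that are constant on each interval, take values in this subset, and are chosen at the left endpoints. With a constant control, the frozen system is Markov relative to the filtration of the basis, and its transition law does not depend on the basis. So backward induction shows that the least conditional cost in this class is a deterministic function of $x$. It is the same on all bases, and it is attained by a Borel feedback at the partition times.

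These functions are uniformly Lipschitz by Lemma A1. They decrease when the partition and the subset are enlarged. Let $V(t,\cdot)$ be their infimum. It is the pointwise limit of a decreasing sequence of them.

Every predictable control is a limit in measure of step controls. Lemma A1 therefore gives $V(t,x)\le\E_t\,\cC(t,x,u)$ on every basis. For deterministic $x$ it also gives $V(t,x)=\inf_{u\in\mathcal U}\E\,\cC(t,x,u)$, and then \eqref{Vreg}. To obtain \eqref{sub}, follow $u$ until $t'$, continue with the feedbacks that approximate $V(t',\cdot)$, and pass to the limit.

By \eqref{sub}, $V(t,x^*(t))+\int_s^t\hl\,dr$ is a submartingale. By Lemma \ref{frozen}, its expectations at $s$ and $T$ agree. So it is a martingale, and it equals $Y(t)+\int_s^t\hl\,dr$. Both processes are c\`adl\`ag.
\end{proof}

\begin{lemma}\label{ident}
We have $V\le\varphi$, and $\varphi(t,x^*(t))=Y(t)$ almost surely for each $t$. Almost surely,
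\begin{equation}\label{touch}
V(t,x^*(t)+z)\le Y(t)+\hp(t)\cdot z+C|z|^2\qquad\text{for all }t,z .
\end{equation}
For $dt\otimes\PP\otimes\mu$-almost every $(t,\omega,\theta)$, with $g=g(t,\theta)$,
\begin{gather}
U=V(t,x^*+g)-V(t,x^*)=\varphi(t,x^*+g)-\varphi(t,x^*),\label{U}\\
\gamma\cdot g-C|g|^2\le U-\hp\cdot g\le C|g|^2 .\label{Ubound}
\end{gather}
\end{lemma}

\begin{proof}
For fixed $t$, \eqref{sub} and continuity in $x$ give $V(t,\cdot)\le\varphi(t,\cdot)\le\Phi_t$ almost surely. The outer terms both equal $Y(t)$ at $x^*(t)$. So $\varphi(t,x^*(t))=Y(t)$, and $\varphi(t,\cdot)=V(t,\cdot)$ on the support of the law of $x^*(t)$. Lemma \ref{field}(b) gives \eqref{touch} for fixed $t$, and right continuity gives it for all $t$.

At an atom $(\theta,t)$ of $\pi$, the processes $x^*,\hp,Y$ jump by $g,\gamma,U$. There the first equality in \eqref{U} follows from $Y=V(\cdot,x^*)$. The lower bound in \eqref{Ubound} is \eqref{touch} with $z=-g$. The upper bound is the left limit of \eqref{touch} with $z=g$. Written with left limits, these relations involve only predictable functions. So they hold almost everywhere by the compensation formula.

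It remains to show that $x^*(t)+g(t,\theta)$ lies in the support of the law of $x^*(t)$ almost everywhere. Let $\chi\ge0$ be smooth, and positive exactly on an open ball with rational centre and radius. The function $a(t)=\E\chi(x^*(t))$ is absolutely continuous, and for almost every $t$
\[
a'(t)=\E\Big[\nabla\chi\cdot f+\tfrac12\nabla^2\chi\,\sigma\cdot\sigma+\int_\Theta\{\chi(x^*+g)-\chi-\nabla\chi\cdot g\}\,d\mu\Big].
\]
Suppose that at such a $t\in(s,T)$ the ball misses the support. Then $a(t)=0$, and so $a'(t)=0$. At $x^*(t)$ we have $\chi=0$, $\nabla\chi=0$ and $\nabla^2\chi\ge0$. Hence $\E\int\chi(x^*+g)\,d\mu=0$. There are countably many such balls, so the claim follows.
\end{proof}

The next lemma separates the diffusive scale from the scale of the jumps.

\begin{lemma}\label{short}
Fix $\tau<T$, a sequence $\eps_k\downarrow0$, a matrix $\Sigma$ and a vector function $\alpha\in L^2(\mu)$. Put
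\[
\xi_k=\frac{W(\tau+\eps_k)-W(\tau)}{\sqrt{\eps_k}},\qquad L_k=\sqrt{\eps_k}\,\Sigma\xi_k+\int_\tau^{\tau+\eps_k}\!\!\int_\Theta\alpha(\theta)\,N(d\theta,dt).
\]
If $\E|D_k-L_k|^2=o(\eps_k)$, then $D_k/\sqrt{\eps_k}-\Sigma\xi_k\to0$ in probability. Suppose further that the random variables $R_k$ satisfy:
\begin{enumerate}
\item[(a)] $R_k\le C(\eps_k+|D_k|^2)$;
\item[(b)] $(R_k/\eps_k-\psi(\xi_k))^+\to0$ in probability, for a quadratic form $\psi$;
\item[(c)] $|R_k-F(D_k)|\le\eta_k(1+|D_k|)$, where $\eta_k\to0$, $F$ is Lipschitz and $F(\alpha)^+\in L^1(\mu)$.
\end{enumerate}
Then $\limsup_k\E R_k/\eps_k\le\E\psi(\xi_1)+\int_\Theta F(\alpha)\,d\mu$.
\end{lemma}

\begin{proof}
Fix $j$. Let $O_k$ be the event that $\pi$ has an atom in $\Theta_j\times(\tau,\tau+\eps_k]$, so that $\PP(O_k)\le\mu(\Theta_j)\eps_k$. Put $d_k=D_k/\sqrt{\eps_k}-\Sigma\xi_k$. The isometry for the marks outside $\Theta_j$ gives
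\[
\limsup_k\E[|d_k|^2;O_k^c]\le\int_{\Theta\setminus\Theta_j}|\alpha|^2d\mu=:\beta_j .
\]
As $\beta_j\to0$, the first assertion follows. By (a),
\[
R_k/\eps_k-\psi(\xi_k)\le\min\big\{(R_k/\eps_k-\psi(\xi_k))^+,\ C(1+|\xi_k|^2)\big\}+C|d_k|^2 .
\]
The minimum tends to zero in $L^1$, by (b) and uniform integrability. Thus
\[
\limsup_k\E[R_k;O_k^c]/\eps_k\le\E\psi(\xi_1)+C\beta_j .
\]
By (c) and the Cauchy--Schwarz inequality, $\E[R_k;O_k]=\E[F(L_k);O_k]+o(\eps_k)$. Now $L_k$ is the sum of $\alpha$ over the atoms with marks in $\Theta_j$, plus an independent variable of $L^2$ norm $O(\sqrt{\eps_k})$. The event of two or more such atoms contributes $O(\eps_k^2)$. Hence $\E[R_k;O_k]/\eps_k\to\int_{\Theta_j}F(\alpha)\,d\mu$. Add the two estimates and let $j\to\infty$.
\end{proof}

\begin{lemma}\label{blow}
Fix $v\in\A$. For almost every $\tau$, almost surely, $M(\tau)$ is symmetric and positive semidefinite, and
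\begin{equation}\label{Vmin}
\ell(\tau;v)+p(\tau)\cdot f(\tau;v)+\cD_\tau(\sigma(\tau;v))+\int_\Theta F(g(\tau,\theta;v))\,\mu(d\theta)\ \ge\ e(\tau),
\end{equation}
where $F(z)=V(\tau,x^*(\tau)+z)-V(\tau,x^*(\tau))-\hp(\tau)\cdot z$.
\end{lemma}

\begin{proof}
\emph{Step 1: freezing the past.} Regard $q,\gamma$ and $f,\sigma,g,\hl$, the last four both at $u^*$ and at $v$, as square-integrable functions of time with values in $L^2(\PP)$ or $L^2(\PP\otimes\mu)$. Let $\tau<T$ be a Lebesgue point of all of them in the mean-square sense, at which \eqref{U}--\eqref{Ubound} hold. We omit the argument $\tau$, write $x=x^*(\tau)$, and mark values at $v$ by a superscript.

Let $\Delta x,\Delta p,\Delta x^v$ be the increments of $x^*,\hp,X^{\tau,x,v}$ over $[\tau,\tau+\eps]$. By the isometries and Lemma A1, they differ by $o(\sqrt\eps)$ in $L^2$ from the stochastic integrals with the time-constant integrands $(\sigma,g)$, $(q,\gamma)$, $(\sigma^v,g^v)$. The time averages of $f$ and $\hl$ along the two trajectories converge in $L^1$ to $f,\hl$ and $f^v,\hl^v$. Also $P(\tau+\eps)\to P$ in $L^1$, and Lemma \ref{field}(c) applies at time $\tau+\eps$ with $\eta=R\sqrt\eps$, for each integer $R$.

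Choose $\eps_k\downarrow0$ so that all these convergences hold conditionally on $\F_\tau$, almost surely. The noise after $\tau$ is independent of $\F_\tau$. By Fubini's theorem we may fix the past, outside a null set, and take all probabilities over the future noise. Constants may now depend on the past. Put
\begin{gather*}
F_k(z)=V(\tau+\eps_k,x+z)-V(\tau,x)-\hp\cdot z,\qquad V_k(z)=F_k(\sqrt{\eps_k}\,z)/\eps_k,\\
Z_k=\Delta x/\sqrt{\eps_k},\qquad G_k=\Delta p/\sqrt{\eps_k}.
\end{gather*}
The functions $F_k,V_k$ do not depend on the future noise. Lemma \ref{value} gives
\begin{equation}\label{means}
\frac{\E F_k(\Delta x)}{\eps_k}\to-(\ell+p\cdot f),\qquad\liminf_k\frac{\E F_k(\Delta x^v)}{\eps_k}\ge-(\ell^v+p\cdot f^v).
\end{equation}
By \eqref{touch}, almost surely
\begin{equation}\label{T1}
V_k(z)\le V_k(Z_k)+G_k\cdot(z-Z_k)+C|z-Z_k|^2\qquad\text{for all }z .
\end{equation}
Now use the first assertion of Lemma \ref{short}, the inequality $V\le\Phi$ and Lemma \ref{field}(c). They give numbers $\eta_k\to0$ and events $\mathcal G_k$, with probability tending to one, on which \eqref{T1} holds, $|Z_k-\sigma\xi_k|+|G_k-q\xi_k|\le\eta_k$, and
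\begin{equation}\label{T2}
V_k(z)\le V_k(Z_k)+G_k\cdot(z-Z_k)+\tfrac12P(z-Z_k)\cdot(z-Z_k)+\eta_k\quad\text{for }|z-Z_k|\le1/\eta_k .
\end{equation}

\emph{Step 2: comparing different futures.} For $b\in\R^d$, a \emph{$b$-sequence} is a choice of one outcome in each $\mathcal G_k$, for large $k$, along which $\xi_k\to b$. Such sequences exist for every $b$, because each $\xi_k$ is a standard Gaussian vector. If $Z_k$ is evaluated along a $b$-sequence and $Z_k'$ along a $b'$-sequence, then \eqref{T2} gives
\begin{equation}\label{chain}
\limsup_k\{V_k(Z_k')-V_k(Z_k)\}\le\sigma^\top qb\cdot(b'-b)+\tfrac12P\sigma(b'-b)\cdot\sigma(b'-b).
\end{equation}
Sum \eqref{chain} over finer and finer subdivisions of a closed polygon. The left sides telescope, and the sum of the quadratic terms tends to zero. So $\oint\sigma^\top qb\cdot db\ge0$. Reversing the orientation gives equality. Hence $\sigma^\top q$ is symmetric, and so is $M$.

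Fix a $0$-sequence, with values $Z_k^0,G_k^0$, and put $c_k=V_k(Z_k^0)$. Summing \eqref{chain} along the segment from $0$ to $b$, in both directions, gives
\begin{equation}\label{limit}
V_k(Z_k)-c_k\to\tfrac12\sigma^\top qb\cdot b\qquad\text{along every $b$-sequence}.
\end{equation}
Inserting this in \eqref{chain} with $b=0$ shows that $M\ge0$. A subsequence argument on bounded sets of values of $\xi_k$ turns \eqref{limit} into
\begin{equation}\label{micro1}
V_k(Z_k)-c_k-\tfrac12\sigma^\top q\,\xi_k\cdot\xi_k\to0\qquad\text{in probability}.
\end{equation}
Next let $z_k\to z$ and $b\in\R^d$. Applying \eqref{T2} and \eqref{limit} along a $b$-sequence gives
\begin{align*}
\limsup_k\{V_k(z_k)-c_k\}&\le\tfrac12\sigma^\top qb\cdot b+qb\cdot(z-\sigma b)+\tfrac12P(z-\sigma b)\cdot(z-\sigma b)\\
&=\tfrac12Pz\cdot z-Ab\cdot z+\tfrac12Mb\cdot b=:\psi(z,b).
\end{align*}
By compactness, this bound is uniform for bounded $(z,b)$. Since $\Delta x^v/\sqrt{\eps_k}-\sigma^v\xi_k\to0$ in probability, we obtain, for every $B\in\R^{d\times d}$,
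\begin{equation}\label{micro2}
\big(F_k(\Delta x^v)/\eps_k-c_k-\psi(\sigma^v\xi_k,B\xi_k)\big)^+\to0\qquad\text{in probability}.
\end{equation}

\emph{Step 3: taking expectations.} By \eqref{Vreg}, $\eps_kc_k\to0$ and $|F_k(z)-F(z)|\le C\sqrt{\eps_k}(1+|z|)$.

Apply Lemma \ref{short} to $D_k=(\Delta x,\Delta p)$ and $R_k=\eps_kc_k-F_k(\Delta x)$. Condition (a) is \eqref{T1} at $z=Z_k^0$, and (b) follows from \eqref{micro1}. Condition (c) holds with $-F$ applied to the first component, since $F(g)=U-\hp\cdot g$ is $\mu$-integrable by \eqref{Ubound}. With \eqref{means} we get
\[
\limsup_kc_k\le-(\ell+p\cdot f)-\tfrac12q\cdot\sigma-\int_\Theta F(g)\,d\mu=-e(\tau).
\]
Apply the lemma again, to $D_k=\Delta x^v$ and $R_k=F_k(\Delta x^v)-\eps_kc_k$. Condition (a) is \eqref{T1} along the fixed $0$-sequence, and (b) is \eqref{micro2}. Condition (c) holds because $F(z)\le C|z|^2$. With \eqref{means} and the bound on $c_k$ we get
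\[
e(\tau)-(\ell^v+p\cdot f^v)\le\tfrac12P\sigma^v\cdot\sigma^v-AB\cdot\sigma^v+\tfrac12MB\cdot B+\int_\Theta F(g^v)\,d\mu .
\]
Taking the infimum over $B$ proves \eqref{Vmin}.
\end{proof}

The last lemma varies the clock. When $\mu(\Theta)=\infty$, changing the speed of a Poisson measure changes its law singularly. We therefore use a change of probability for the marks in $\Theta_j$, and add or delete points for the other marks. By \eqref{Ubound},
\begin{equation}\label{eint}
|e(t)|\le C(1+|x^*(t)|^2)(1+|q(t)|+\|\gamma(t)\|),
\end{equation}
so $e$ is integrable. Under (H3), let $\dot H$ denote the integrand in \eqref{law}. It is integrable too.

\begin{lemma}\label{clock}
Assume (H3). Let $w$ be bounded and predictable, put $a(t)=\int_s^tw\,dr$, and suppose $a(T)=0$ almost surely. Then
\[
\E\int_s^T\{w(t)e(t)+a(t)\dot H(t)\}\,dt=0 .
\]
\end{lemma}

\begin{proof}
We may assume $|w|\le1$. Fix $j$, and put $\kappa_j=\int_{\Theta\setminus\Theta_j}\rho^2d\mu$. For $0<\eps<\frac12$ let $\beta=1+\eps w$ and $\tau_\eps(t)=t+\eps a(t)$. Then $\tau_\eps$ is an adapted increasing homeomorphism of $[s,T]$.

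\emph{Step 1: a competitor.} Enlarge the space as follows. Give the atoms of $\pi$ independent uniform labels $l\in(0,1]$, and add an independent Poisson measure with labels in $(1,2]$. This yields a Poisson measure $\Pi$ of intensity $\mu(d\theta)\,dt\,dl$. The adjoint equations remain valid in the filtration of $(W,\Pi)$.

Let $\pi^\eps$ consist of the atoms of $\pi$ with marks in $\Theta_j$, and of the atoms of $\Pi$ with marks outside $\Theta_j$ and $l\le\beta(t)$. Let $\mathcal E^\eps$ be the terminal value of the stochastic exponential of $\eps\int\!\int_{\Theta_j}w\,dN$. Under $\mathcal E^\eps\PP$, the process $W$ is a Brownian motion and $\pi^\eps$ has compensator $\beta\,\mu\,dt$, by Lemma A3. Let $X(s)=\zeta$ and
\[
dX=\beta f^\eps dt+\sqrt\beta\,\sigma^\eps dW+\int_\Theta g^\eps\,\big(\pi^\eps(d\theta,dt)-\beta\,\mu(d\theta)dt\big).
\]
The superscript means evaluation at $(\tau_\eps(t),X(t-),m(\tau_\eps(t)),u^*(t))$. Put
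\[
\cC^\eps=h(X(T),m(T))+\int_s^T\beta\,\{\ell^\eps+\Lambda(\tau_\eps)\cdot f^\eps\}\,dt,\qquad\cC^0=\cC(s,\zeta,u^*).
\]
By Lemma A3, $X\circ\tau_\eps^{-1}$ solves the frozen system on another basis, with control $u^*\circ\tau_\eps^{-1}$ and cost $\cC^\eps$. Lemma \ref{value} therefore gives
\begin{equation}\label{comp}
0\le\E[\mathcal E^\eps\cC^\eps]-\E\,\cC^0=\E[(\mathcal E^\eps-1)\cC^\eps]+\E[\cC^\eps-\cC^0].
\end{equation}

\emph{Step 2: the state variation.} Under $\PP$, the jump term of $X$ equals
\[
\int_\Theta g^\eps N(d\theta,dt)-\eps w\int_{\Theta_j}g^\eps d\mu\,dt+d\mathcal N .
\]
Here $\mathcal N$ is the integral of $g^\eps\mathbf 1_{\theta\notin\Theta_j}(\mathbf 1_{l\le\beta}-\mathbf 1_{l\le1})$ against the compensated measure $\Pi$. The difference of the two indicators is supported on an interval of labels of length at most $\eps$. The function $m$ is Lipschitz. So (H3), the isometries and Gronwall's lemma give, for $\Delta=X-x^*$,
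\begin{equation}\label{Delta}
\E\sup|\Delta|^2\le C_j\eps^2+C\eps\kappa_j,\qquad|\E\langle\hp,\mathcal N\rangle_T|\le\eps\,\E\int_s^T\!\!\int_{\Theta\setminus\Theta_j}|\gamma||g^\eps|\,d\mu\,dt\le C\eps\kappa_j^{1/2}.
\end{equation}
These bounds hold once $\eps\int_{\Theta_j}\rho\,d\mu\le1$, and $C$ does not depend on $j$. For such $\eps$, each moment of $\sup|X|$ is bounded uniformly.

\emph{Step 3: the expansion.} As $\eps\to0$, we have $\cC^\eps\to\cC^0$ and $(\mathcal E^\eps-1)/\eps\to\int_s^T\!\int_{\Theta_j}w\,dN$, both in $L^2$. Equation \eqref{adj0} is the martingale representation of $\cC^0$. Hence
\begin{equation}\label{dens}
\frac1\eps\E[(\mathcal E^\eps-1)\cC^\eps]\to\E\int_s^Tw\int_{\Theta_j}U\,d\mu\,dt .
\end{equation}
It\^o's formula for $\hp\cdot\Delta$ gives $\E[\cC^\eps-\cC^0]=I_1+I_2+\E\langle\hp,\mathcal N\rangle_T$, where
\begin{align*}
I_1={}&\E\big[h(X(T),m(T))-h-h_x\cdot\Delta(T)\big]+\E\int_s^T\{H(t,X,m,u^*)-H(t)-H_x\cdot\Delta\}\,dt,\\
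I_2={}&\E\int_s^T\Big\{\beta\big(\ell^\eps+(\Lambda(\tau_\eps)+\hp)\cdot f^\eps\big)+\sqrt\beta\,q\cdot\sigma^\eps+\int_\Theta\gamma\cdot g^\eps d\mu\\
&\hspace{45mm}-\eps w\,\hp\cdot\int_{\Theta_j}g^\eps d\mu-H(t,X,m,u^*)\Big\}dt .
\end{align*}
Let $k(t)=1+|q(t)|+\|\gamma(t)\|$ and $\Delta^*(t)=\sup_{r\le t}|\Delta(r)|^2$. The bound in Lemma \ref{field}(a) also holds in the enlarged filtration, since it is an a priori estimate for \eqref{adjhat}. By optional projection,
\[
\E\int_s^Tk\,\Delta^*\,dt=\E\int_s^T\Big(\int_t^Tk\,dr\Big)d\Delta^*(t)\le C\,\E\Delta^*(T).
\]
Thus $|I_1|\le C_j\eps^2+C\eps\kappa_j$.

For almost every $t$ we have $m'(t)=\E f(t)$ and $\Lambda'(t)=-\lambda(t)$. By (H3), the integrand of $I_2$, divided by $\eps$, therefore converges in measure to
\[
w\Big\{\ell+p\cdot f+\tfrac12q\cdot\sigma-\hp\cdot\int_{\Theta_j}g\,d\mu\Big\}+a\dot H .
\]
The quotient is bounded by $C_j(1+|X|)(k+\lambda^*)$, where $\lambda^*\in L^2(s,T)$ is the Hardy--Littlewood maximal function of $|\lambda|$. These majorants are bounded in $L^{3/2}(dt\otimes\PP)$, so the convergence holds in $L^1$. Combining this with \eqref{comp}--\eqref{dens} gives
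\[
\E\int_s^T\Big\{w\Big(\ell+p\cdot f+\tfrac12q\cdot\sigma+\int_{\Theta_j}(U-\hp\cdot g)\,d\mu\Big)+a\dot H\Big\}dt\ge-C(\kappa_j+\kappa_j^{1/2}).
\]
Let $j\to\infty$, using \eqref{Ubound} for dominated convergence. Replacing $w$ by $-w$ gives the equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is contained in Lemmas \ref{ident} and \ref{blow} and in \eqref{eint}.

For (ii), $M$ is symmetric and positive semidefinite, so the infimum defining $\cD_t(\sigma(t))$ is attained at $B=I$. It equals $\frac12q\cdot\sigma$. With \eqref{U}, this gives $\cH(t,u^*(t))=e(t)$. Next, $V\le\varphi$ with equality at $x^*(t)$. So \eqref{Vmin} gives $\cH(t,v)\ge e(t)$ a.e., simultaneously for all $v$ in a countable dense subset of $\A$.

The function $\cD_t$ is an infimum of continuous functions. The integrand in \eqref{Ham} is continuous in $v$ and is at most $C\rho^2(1+|x^*|^2)$. By Fatou's lemma, $\cH(t,\cdot)$ is upper semicontinuous. The inequality therefore extends to all $v$.

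For (iii), put $\bar e(t)=e(t)-\int_s^t\dot H\,dr$. Integration by parts turns Lemma \ref{clock} into $\E\int_s^Tw\bar e\,dt=0$. Take
\[
w=\mathbf 1_O\big(\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|\big),
\]
where $O\in\F_t$ and $I,I'$ are intervals in $(t,T]$. It follows that
\[
\mathcal M(t):=\E_t\Big[\frac1{|I|}\int_I\bar e\,dr\Big]
\]
does not depend on the interval $I\subset(t,T]$. By the tower property, $\mathcal M$ is a martingale on $[s,T)$, and we take its c\`adl\`ag version. At a Lebesgue point $t$ of $\bar e$ in $L^1(\Omega)$, shrinking $I$ to $t$ gives $\mathcal M(t)=\bar e(t)$. This is \eqref{law}. The last assertion follows because $H_y\cdot\E f-f\cdot\E H_y$ has expectation zero.
\end{proof}

\section{Sufficiency and Examples}

For a class of jump systems, the first two parts of Theorem \ref{main} characterize optimality.

\begin{theorem}\label{conv}
Assume (H1)--(H2), $\sigma\equiv0$ and $\rho\in L^1(\mu)$. Let $u^*\in\mathcal U$ be such that Lebesgue measure is absolutely continuous with respect to the law of $x^*(t)$ for every $t>s$. Suppose that $Y(t)=\varphi(t,x^*(t))$ almost surely for each $t$, and that $u^*(t)$ minimizes $\cH(t,\cdot)$ almost everywhere. Then $u^*$ minimizes $\E\,\cC(s,\zeta,\cdot)$ over $\mathcal U$.

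Suppose in addition that $f,g$ do not depend on $y$, and that $\ell=\ell_0(t,x,u)+\ell_1(t,y)$ and $h=h_0(x)+h_1(y)$, with $\ell_1,h_1$ convex in $y$. Then $u^*$ is optimal for \eqref{state}--\eqref{cost}.
\end{theorem}

\begin{proof}
For $t\le t'$ we have
\begin{equation}\label{martphi}
\varphi(t,x^*(t))=\E_t\Big[\int_t^{t'}\hl\,dr+\varphi(t',x^*(t'))\Big].
\end{equation}
Since $\sigma=0$ and $\rho\in L^1(\mu)$, also $\E_t|x^*(t')-x^*(t)|\le C(1+|x^*(t)|)(t'-t)$. Hence
\[
|\varphi(t',x)-\varphi(t,x)|\le C(1+|x|)(t'-t)
\]
on the support of the law of $x^*(t)$. Thus $\varphi$ is locally Lipschitz on $(s,T]\times\R^n$, and $\varphi(t,\zeta)\to Y(s)$ as $t\downarrow s$.

Fix a Lebesgue point $\tau$, a sequence $\eps_k$ and the past, as in Step 1 of Lemma \ref{blow}. Suppose that $\varphi$ is differentiable at $(\tau,x)$, where $x=x^*(\tau)$. Since $\Phi_\tau$ touches $\varphi(\tau,\cdot)$ from above at $x$, we have $\nabla\varphi(\tau,x)=\hp$. Apply Lemma \ref{short} to $D_k=\Delta x$ and
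\[
R_k=\varphi(\tau+\eps_k,x+D_k)-\varphi(\tau,x)-\eps_k\varphi_t(\tau,x)-\hp\cdot D_k .
\]
Conditions (a) and (c), with $F(z)=\varphi(\tau,x+z)-\varphi(\tau,x)-\hp\cdot z$, follow from the time regularity just proved and Lemma \ref{field}(b). Condition (b) holds with $\psi=0$, because $D_k/\eps_k$ is bounded in probability. With \eqref{martphi}, the lemma gives $\varphi_t(\tau,x)+\cH(\tau,u^*(\tau))\ge0$.

Put $f_0=f-\int g\,d\mu$. By the minimum condition, the absolute continuity assumption and Rademacher's theorem,
\[
\varphi_t+\hl+\nabla\varphi\cdot f_0+\int_\Theta\{\varphi(t,x+g)-\varphi(t,x)\}\,d\mu\ge0
\]
for Lebesgue-almost every $(t,x)$ and all $v$. The coefficients are evaluated here at $(t,x,m(t),v)$.

Mollify $\varphi$ in $x$ at scale $\eta$. The coefficients and $\varphi$ are Lipschitz in $x$, and $\rho\in L^1(\mu)$. So the mollified function satisfies the same inequality with $-C\eta$ on the right, for almost every $t$ and all $(x,v)$. Apply It\^o's formula along $X^{s,\zeta,u}$ on $[t_0,T]$, and let $\eta\downarrow0$ and then $t_0\downarrow s$. This gives $\E\,\cC(s,\zeta,u)\ge Y(s)=\E\,\cC(s,\zeta,u^*)$.

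Under the additional assumptions, $\lambda(t)=\nabla\ell_1(t,m(t))$ and $\Lambda(T)=\nabla h_1(m(T))$. Convexity and integration by parts give
\[
J(u)-J(u^*)\ge\E\,\cC(s,\zeta,u)-\E\,\cC(s,\zeta,u^*)\ge0.\qedhere
\]
\end{proof}

In the examples, $n=1$, $s=0$, $\zeta=0$, $\sigma=0$ and $\mu(\Theta)=1$. Nothing depends on the mean, so $\Lambda=0$. The function $\chi$ is smooth, equals $1$ near $0$, and has support in $(-\frac12,\frac12)$.

\begin{example}[The quadratic condition of \cite{HA} fails]\label{exA}
The phenomenon is the one found in \cite{MMT}. Take $\A=\{0,1\}$, $f=0$, $g=u$, $\ell=0.49\,u$ and $h=\cos x$. Then
\[
J(u)-J(0)=\E\int_0^Tu(t)\big\{0.49+\operatorname{Re}\big[e^{ix^u(t)}(e^i-1-i)\big]\big\}dt\ge0,
\]
because $|e^i-1-i|<0.487$. So $u^*=0$ is optimal. Here $P=-1$, and $p,q,\gamma,\Gamma$ vanish. Inequality (3.1) of \cite{HA} at the control value $1$ reads $-0.49+\frac12\le0$, which is false.
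\end{example}

\begin{example}[The envelope gives a strictly stronger condition]\label{exB}
Let $\mu$ be uniform on $\{-1,1\}$. Take $\A=\{0,1,2\}$, $\ell=0$, $h=-\chi(x-2)$ and
\[
g=\theta\chi(x)+\mathbf 1_{u=1}\,\chi(x-1)+2\cdot\mathbf 1_{u=2}\,\chi(x+1),\qquad f=\int_\Theta g\,d\mu .
\]
The state moves only by jumps. It jumps from $0$ to $\pm1$, from $1$ to $2$ under the control value $1$, and from $-1$ to $1$ under the value $2$. Let $u^*(t)=\mathbf 1_{x^*(t-)=1}$. The first- and second-order adjoint processes vanish.

The inequality of \cite{MMT}, described in Remark \ref{compare}, holds. At the states $0$ and $2$ the control has no effect. After an atom of $\pi$ at the state $1$ or $-1$, $u^*$ is zero for the remaining time, so $\Phi^\theta_t=h$ on $\{-1,1,2\}$. The inequality then reduces to $h(1)\ge h(2)$ and $h(1)\ge h(-1)$.

The control $u^*$ is optimal for the smaller domain $\{0,1\}$, so it satisfies (i) and (iii). In particular $\varphi(t,-1)=0$ and $\varphi(t,1)=-(1-e^{-(T-t)})$ for $0<t<T$. At the state $-1$ this gives $\cH(t,2)<0=\cH(t,0)$. Thus \eqref{min} and \eqref{weak} both exclude $u^*$.
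\end{example}

\begin{example}[The conservation law does not follow from (i) and (ii)]\label{exC}
Take $T=3$, $\A=\{0,1,2\}$, $f=g=u$, $\ell=0$ and $h=-\chi(x-3)$. Let $u^*=0$ on $[0,1]$. After time $1$, let $u^*(t)$ equal $1,2,0$ when $x^*(t-)$ equals $0,1,3$, respectively. Again the first- and second-order adjoint processes vanish.

At least two jumps are needed to reach $3$ from $0$. So $u^*$ is optimal for the problem started at time $1$, and (i) and (ii) hold on $[1,3]$. For $t\le1$ the field $\Phi_t$ is deterministic, so (i) holds, and
\[
\varphi(t,0)=-(1-3e^{-2}),\qquad\varphi(t,1)=0,\qquad\varphi(t,2)=-2e^{-2}.
\]
Hence $\cH(t,v)=\varphi(t,v)-\varphi(t,0)>0$ for $v=1,2$, and (ii) holds on $[0,1]$ as well. There the energy is zero.

For $t>1$ put $r=3-t$. The energy equals $-re^{-r}$ at the state $0$, $-e^{-r}$ at the state $1$, and $0$ at the state $3$. The first two states have probabilities $e^{r-2}$ and $(2-r)e^{r-2}$. So the mean energy is $-2e^{-2}$ on $(1,3)$ and zero on $(0,1)$. The problem is autonomous, so (iii) shows that $u^*$ is not optimal.
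\end{example}

\noindent\textbf{Conclusions.} Under (H1)--(H2), an optimal control of \eqref{state}--\eqref{cost} minimizes the Hamiltonian \eqref{Ham}. When the jump coefficient is not controlled, this implies the inequality of \cite{HA}. Under (H3), the minimum value also obeys the law \eqref{law}. The proofs compare different scenarios and different clocks, so they rely on deterministic coefficients and on global optimality. We have treated interaction through the mean only, and sufficiency only in the setting of Theorem \ref{conv}.

\section*{Appendix}

\noindent\textbf{Lemma A1} (SDE estimates). \emph{Under (H1)--(H2), equation \eqref{state} and the frozen system have unique solutions. For $k\ge2$, uniformly in the control and the basis,
\begin{gather*}
\E_t\sup_r|X^{t,x,u}(r)|^k\le C_k(1+|x|^k),\qquad\E_t\sup_r|X^{t,x,u}(r)-X^{t,x',u}(r)|^k\le C_k|x-x'|^k,\\
\E_t\sup_{t\le r\le t'}|X^{t,x,u}(r)-x|^2\le C(1+|x|^2)(t'-t).
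\end{gather*}
Replacing $m$ by $m'$ changes the solution up to time $t$ by at most $C(\int_s^t|m-m'|^2dr)^{1/2}$ in the norm $(\E\sup|\cdot|^2)^{1/2}$. If controls converge in measure, the states converge in this norm and the pathwise costs converge in $L^2$, for both systems.}

These are standard consequences of Gronwall's lemma, the Burkholder--Davis--Gundy inequality and Kunita's inequality \cite{Kun}: for predictable $\alpha$ and $k\ge2$,
\[
\E\sup_t\Big|\int_s^t\!\!\int_\Theta\alpha\,dN\Big|^k\le C_k\,\E\Big[\Big(\int_s^T\|\alpha\|^2dt\Big)^{k/2}+\int_s^T\!\!\int_\Theta|\alpha|^kd\mu\,dt\Big].
\]

\medskip\noindent\textbf{Lemma A2} (backward equations \cite{TL,BBP}). \emph{Let $\xi\in L^2(\F_T)$. Let the progressively measurable driver $F(t,p,q,\gamma)$ be uniformly Lipschitz in $(p,q,\gamma)$, with $\gamma\in L^2(\mu)$, and let $F(\cdot,0,0,0)\in L^2(dt\otimes\PP)$. Then
\[
-dp=F\,dt-q\,dW-\int_\Theta\gamma\,N(d\theta,dt),\qquad p(T)=\xi,
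\]
has a unique square-integrable solution. For every stopping time $\tau$,
\[
|p(\tau)|^2+\E_\tau\int_\tau^T(|q|^2+\|\gamma\|^2)\,dt\le C\,\E_\tau\Big[|\xi|^2+\int_\tau^T|F(t,0,0,0)|^2dt\Big].
\]}

The usual contraction proof of existence and uniqueness also applies to \eqref{adj1}, since expectation is a contraction of $L^2$.

\medskip\noindent\textbf{Lemma A3} (change of measure and of time; see \cite[Chapter II]{IW} and \cite[Chapter III]{JS}). \emph{(a) Let $\beta$ be predictable, bounded, and bounded away from zero, and let $\Theta'$ be a set of marks of finite measure. The stochastic exponential of $\int\!\int_{\Theta'}(\beta-1)\,dN$ is a positive martingale. Under the corresponding probability, the compensator is multiplied by $\beta$ on $\Theta'$ and is unchanged elsewhere, and $W$ remains a Brownian motion.}

\emph{(b) Let $W$ be a Brownian motion and $\pi'$ a point process with compensator $\beta\,\mu\,dt$ in the same filtration. Put $\tau(t)=s+\int_s^t\beta\,dr$, and suppose $\tau(T)=T$. In the filtration $(\F_{\tau^{-1}(r)})$, the process $\int_s^{\tau^{-1}(r)}\sqrt\beta\,dW$ is a Brownian motion, and the image of $\pi'$ under $\tau$ is an independent Poisson measure of intensity $\mu\,dt$. Predictable processes remain predictable, and stochastic integrals transform by substitution.}

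\end{document}
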